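\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
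\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The exact stepsize threshold of the Bregman inertial forward-reflected-backward method for nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the stepsize threshold for global convergence of the Bregman inertial forward-reflected-backward (BiFRB) method of Wang and Wang on nonconvex composite problems. The result covers every class of smooth kernels with strong convexity modulus at least one, and every convergent sequence of inertial parameters in $[0,1)$, including Nesterov's. Below the threshold, the iterates have finite length as soon as the objective has the Kurdyka-\L ojasiewicz property at one cluster point. Above it, they cycle on a semialgebraic problem in $\R^4$. For the Euclidean kernel and inertial parameter $\alpha$, the known condition $\lambda L<(1-2\alpha)/3$ is replaced by a sharp bound equal to $(1+2\alpha)/3$, $\sqrt{2\alpha-5\alpha^2}$ and $1-2\alpha$ on $[0,1/7]$, $[1/7,1/3]$ and $[1/3,1/2]$, respectively. Thus moderate inertia enlarges the stepsize range. We also obtain the optimal stepsize bound that is independent of inertial parameters, and the Euclidean threshold when the smooth term is convex.
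\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
in which $f$ is proper and lower semicontinuous (lsc), $\nabla g$ is $L$-Lipschitz, and neither function needs to be convex. The forward-reflected-backward method was designed by Malitsky and Tam~\cite{MT} for monotone inclusions, and was analyzed for~\eqref{problem} in~\cite{WWfrb} with stepsize $\lambda<1/(3L)$. Wang and Wang~\cite{WW} added inertial parameters $\alpha_k$ and a $\sigma$-strongly convex kernel $h$ with $(\sigma+\ell)$-Lipschitz gradient. For $h=\norm{\cdot}^2/2$ and a fixed stepsize, their method BiFRB (Algorithm~\ref{alg}) reads
\[
x_{k+1}\in\operatorname{Prox}_{\lambda f}\big(x_k+\alpha_k(x_k-x_{k-1})-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\]

The main theorem of~\cite{WW} asserts that bounded BiFRB sequences have finite length under a Kurdyka-\L ojasiewicz (KL) assumption and a condition on the parameters. With $t=\lambda L$, this condition is verified there for fixed stepsizes in two cases:
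\begin{align}
&\ell t^2+(2\sigma+1)t<\sigma-2,&&\text{when }\ell\sigma>1/4\text{ and }0\le\alpha_k<1;\label{old1}\\
&t<(1-2\alpha)/3,&&\text{when }h=\norm{\cdot}^2/2\text{ and }0\le\alpha_k\le\alpha.\label{old2}
\end{align}
Wang, Themelis, Ou and Wang~\cite{WTOW} later studied a mirror variant under relative smoothness, which coincides with BiFRB for the Euclidean kernel. For a fixed $\alpha\ge0$, their Corollaries~3.9 and~3.10 give~\eqref{old2} again in general, and $t<\min\{(1+2\alpha)/3,1-2\alpha\}$ when $g$ is convex. We know of no better bounds for nonconvex $f$.

\emph{Our aim is to find the exact stepsize at which the convergence theorem for BiFRB stops being true.} The \emph{main contributions} concern a number $\Lambda(\alpha)$ that depends only on $\sigma$, $\ell$ and $\alpha$ (Definition~\ref{def:threshold}). Suppose that $\alpha_k\in[0,1)$ and $\alpha_k\to\alpha$. If $\lambda L<\Lambda(\alpha)$, then BiFRB converges with finite length whenever $F$ has the KL property at one cluster point (Theorem~\ref{thm:below}, which also allows oscillating $\alpha_k$). If $\sigma\ge1$ and $\lambda L>\Lambda(\alpha)$, then there are semialgebraic $f,g,h$ for which BiFRB cycles (Theorem~\ref{thm:above}). For the Euclidean kernel,
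\begin{equation}\label{euclid}
\Lambda(\alpha)=\begin{cases}
(1+2\alpha)/3,&-1/2<\alpha\le1/7,\\
\sqrt{2\alpha-5\alpha^2},&1/7\le\alpha\le1/3,\\
1-2\alpha,&1/3\le\alpha<1/2,
\end{cases}
\end{equation}
and $\Lambda(\alpha)=0$ for $\alpha\ge1/2$. This exceeds the bound in~\eqref{old2} for all $\alpha\in(0,1/2)$, triples it for $\alpha\ge1/3$, and peaks at $\Lambda(1/5)=1/\sqrt5$. When $g$ is convex, the peak rises to $(\sqrt5-1)/2$ (Corollary~\ref{cor:convex}). The sharp form of~\eqref{old1} is $\ell t^2+(2\sigma-1)t<\sigma-2$, with no condition on $\ell\sigma$ (Corollary~\ref{cor:free}).

Several of our tools come from earlier work. Combining interpolation inequalities with multipliers is the approach of performance estimation~\cite{THG}, and testing such combinations on the unit circle is classical in control; see~\cite{LRP} for its use in optimization. Cycles on roots of unity, realized by squared distances to a polygon, were used by Goujaud, Taylor and Dieuleveut~\cite{GTD} for the heavy-ball method on strongly convex functions. For the same method, Pasechnyuk-Vilensky and Tak\'a\v c~\cite{PT} use mixtures of frequencies, as well as an extra coordinate that absorbs the initialization. Here three functions have to be constructed at once. The key point is that only two kinds of motion matter for BiFRB, a slow drift and an oscillation of period two, and that their worst combination can be realized on the vertices of an antiprism.

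Section~\ref{sec:prelim} collects background material. Section~\ref{sec:abstract} contains the algorithm, the threshold and an abstract convergence theorem. The two main theorems are proved in Sections~\ref{sec:below} and~\ref{sec:above}. Closed forms are derived in Section~\ref{sec:formulae}, and Section~\ref{sec:end} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
We write $\N=\{0,1,\ldots\}$ and $\N^*=\{-1\}\cup\N$. The indicator function of a set $K$ is $\delta_K$, and $\partial$ is the limiting subdifferential~\cite{RW}. A point $x$ is stationary if $0\in\partial F(x)$. For differentiable $\psi$, put $D_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}$.

\begin{defn}\emph{\cite{WWkl}}\label{def:KL}
A proper lsc function $F$ has the generalized concave KL property at $\bar x\in\dom\partial F$ if there are a neighborhood $U$ of $\bar x$, a number $\nu>0$ and a continuous, concave, strictly increasing $\varphi:[0,\nu)\to\R$ with $\varphi(0)=0$, whose left derivative satisfies
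\[
\varphi'_-\big(F(x)-F(\bar x)\big)\dist\big(0,\partial F(x)\big)\ge1
\]
for all $x\in U$ with $0<F(x)-F(\bar x)<\nu$. If $\varphi(e)=ce^{1-\theta}$ with $\theta\in[0,1)$, then $\theta$ is called a KL exponent.
\end{defn}

Proper lsc semialgebraic functions have this property throughout $\dom\partial F$~\cite{BDLS}. We shall also need three classical facts.

\begin{fact}\emph{\cite[Theorem 2.1.5]{Nes}}\label{fact:smooth}
Let $\psi:\Rn\to\R$ be convex and differentiable, and let $\ell>0$. Then $\nabla\psi$ is $\ell$-Lipschitz if and only if $D_\psi(x,y)\le\ell\norm{x-y}^2/2$ for all $x,y$. In that case $v=\nabla\psi(x)-\nabla\psi(y)$ satisfies $D_\psi(x,y)\ge\norm v^2/(2\ell)$ and $\ip v{x-y}\ge\norm v^2/\ell$.
\end{fact}

\begin{fact}\emph{\cite{BC}}\label{fact:proj}
Let $K\subseteq\Rn$ be nonempty, closed and convex. Then $\dist^2(\cdot,K)/2$ is convex with gradient $\operatorname{Id}-\proj_K$, and both $\operatorname{Id}-\proj_K$ and $\operatorname{Id}-2\proj_K$ are nonexpansive. If $p\in K$ and $\ip q{p-p'}\ge0$ for all $p'\in K$, then $\proj_K(p+q)=p$.
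\end{fact}

\begin{fact}[matrix Fej\'er-Riesz theorem]\emph{\cite[Theorem 2.1]{DR}}\label{fact:FR}
Suppose that the square matrix $\Pi(z)=\Pi_{-1}z^{-1}+\Pi_0+\Pi_1z$ is Hermitian positive semidefinite whenever $|z|=1$. Then there are complex matrices $\Gamma_0,\Gamma_1$ with $\Pi(z)=(\Gamma_0+z\Gamma_1)^*(\Gamma_0+z\Gamma_1)$ for $|z|=1$.
\end{fact}

\section{The BiFRB method and its abstract convergence}\label{sec:abstract}
\subsection{The method and its threshold}
The following assumption is in force throughout.

\begin{assumption}\label{standing}
(i) $f:\Rn\to(-\infty,\infty]$ is proper and lsc.

(ii) $g:\Rn\to\R$ has an $L$-Lipschitz gradient, where $L>0$.

(iii) $h:\Rn\to\R$ is $\sigma$-strongly convex with $(\sigma+\ell)$-Lipschitz gradient, where $\sigma>0$, $\ell\ge0$.

(iv) $\inf F>-\infty$.
\end{assumption}

\begin{algorithm}[BiFRB~\cite{WW}]\label{alg}
Take $x_{-1},x_0\in\Rn$, stepsizes $(\lambda_k)_{k\in\N^*}$ in a compact subset of $(0,\infty)$, and a bounded real sequence $(\alpha_k)_{k\in\N}$. For $k\in\N$, compute
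\begin{align}
y_k&=x_k+\lambda_{k-1}\big(\nabla g(x_{k-1})-\nabla g(x_k)\big),\label{ystep}\\
x_{k+1}&\in\argmin_{x\in\Rn}\Big\{\lambda_kf(x)+\ip{x}{\lambda_k\nabla g(x_k)-\alpha_k(x_k-x_{k-1})}+D_h(x,y_k)\Big\}.\label{xstep}
\end{align}
\end{algorithm}

In~\cite{WW} one has $\alpha_k\in[0,1)$; negative values will serve us in Corollary~\ref{cor:convex}. Since $f\ge\inf F-g$, the objective in~\eqref{xstep} is coercive, and thus has a minimizer, whenever $\lambda_kL<\sigma$. We abbreviate
\[
d_k=x_{k+1}-x_k,\qquad u_k=\lambda_k\big(\nabla g(x_{k+1})-\nabla g(x_k)\big),\qquad s_k=\big(\norm{d_k}^2+\norm{d_{k-1}}^2\big)^{1/2},
\]
so that $y_k=x_k-u_{k-1}$ and $\norm{u_k}\le\lambda_kL\norm{d_k}$. Whenever a number $\tau\ge1$ appears, $\eta$ stands for $(\tau-1)/2$.

\begin{defn}[threshold]\label{def:threshold}
Let $\alpha_-\le\alpha_+$. For $\tau\ge1$ and $M>\ell\tau$, put
\[
\Delta_+=\sigma-2\alpha_+-\frac{\ell\eta^2}{\tau}-\frac{(\sigma-\frac12+\ell\eta/\tau)^2}{M-\ell/\tau},\qquad
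\Delta_-=\sigma+2\alpha_--\frac{\ell\eta^2}{\tau}-\frac{(\sigma+\frac12-\ell\eta)^2}{M-\ell\tau},
\]
and $\Delta=\min\{\Delta_+,\Delta_-\}$. With the convention $\sup\emptyset=0$, define
\[
\Lambda(\alpha_-,\alpha_+)=\sup\Big\{\min\big\{\sqrt{\Delta/M},\,2\Delta\big\}:\ \tau\ge1,\ M>\ell\tau,\ \Delta>0\Big\},\qquad\Lambda(\alpha)=\Lambda(\alpha,\alpha).
\]
\end{defn}

Maximizing concave quadratics shows that, for every $t$,
\begin{align}
Mt^2-\Delta_+&=\max_{c\in\R}\Big\{2\alpha_+-\sigma+(1-2\sigma)c+M(t^2-c^2)+\tfrac\ell\tau(\eta-c)^2\Big\},\label{plus}\\
Mt^2-\Delta_-&=\max_{c\in\R}\Big\{-2\alpha_--\sigma+(1+2\sigma)c+M(t^2-c^2)+\tfrac\ell\tau(\eta-\tau c)^2\Big\}.\label{minus}
\end{align}

\begin{lemma}\label{lem:Lambda}
Let $t>0$ and $\Lambda=\Lambda(\alpha_-,\alpha_+)$. Then the following hold:

(i) If $t<\Lambda$, then there are $\tau\ge1$ and $M>\ell\tau$ with $M\ge1/(2t)$ and $Mt^2<\Delta$.

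(ii) If there are $\tau\ge1$ and $M>\ell\tau$ with $M\ge1/(2t)$ and $Mt^2\le\Delta$, then $t\le\Lambda$.

(iii) $\Lambda\le\min\{\sigma,1/2\}$.
\end{lemma}
\begin{proof}
(i) Pick $(M,\tau)$ with $Mt^2<\Delta$ and $t/2<\Delta$. Replace $M$ by $\max\{M,1/(2t)\}$, which does not decrease $\Delta$.

(ii) We have $\Delta\ge Mt^2\ge t/2$.

(iii) Let $t<\Lambda$ and take $(M,\tau)$ from (i), so that the expressions in braces in~\eqref{plus} and~\eqref{minus} are negative for all $c$. Adding them with $c=t$ in both gives $t<\sigma$. Adding them with $c=-1/2$ in the first and $c=1/2$ in the second gives $t^2<1/4$.
\end{proof}

\subsection{Abstract sequential convergence}
\begin{assumption}[descent]\label{descent}
There exist $k_0\ge1$, constants $c_0,\bar p>0$ and numbers $r_k$ such that $H_k=F(x_k)+r_k$ satisfies
\[
(\forall k\ge k_0)\qquad 0\le r_k\le\bar p\norm{d_{k-1}}^2\quad\text{and}\quad H_{k+1}\le H_k-c_0s_k^2.
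\]
\end{assumption}

The next theorem adapts the standard argument of~\cite{ABS}. It asks for the KL property of $F$ alone, so that no regularity of $r_k$ is needed; compare the calculus of KL exponents in~\cite{LP}.

\begin{theorem}\label{thm:abstract}
Suppose that a BiFRB sequence $(x_k)_{k\in\N^*}$ satisfies Assumption~\ref{descent}. Then the following hold:

(i) $\sum_k\norm{d_k}^2<\infty$, and every cluster point $x^*$ is stationary with $F(x_k)\to F(x^*)$. If $F$ is coercive, then $(x_k)$ is bounded.

(ii) If $F$ has the generalized concave KL property at some cluster point $x^*$, then $\sum_k\norm{d_k}<\infty$ and $x_k\to x^*$.

(iii) If moreover $F$ has KL exponent $\theta$ at $x^*$, then $\norm{x_k-x^*}=O(\varrho^k)$ for some $\varrho\in(0,1)$ when $\theta\le1/2$, and $\norm{x_k-x^*}=O(k^{-(1-\theta)/(2\theta-1)})$ when $\theta>1/2$.
\end{theorem}
\begin{proof}
(i) For $k\ge k_0$ we have $\inf F\le F(x_k)\le H_k\le H_{k_0}$. This gives the claim on boundedness, and shows that $\sum_ks_k^2<\infty$ and that $H_k$ and $F(x_k)$ have a common finite limit. Optimality in~\eqref{xstep} yields
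\[
\nabla g(x_{k+1})-\nabla g(x_k)+\lambda_k^{-1}\big(\alpha_kd_{k-1}+\nabla h(y_k)-\nabla h(x_{k+1})\big)\in\partial F(x_{k+1}).
\]
As $x_{k+1}-y_k=d_k+u_{k-1}$, there is $c_1>0$ with
\begin{equation}\label{relerr}
\dist\big(0,\partial F(x_{k+1})\big)\le c_1s_k.
\end{equation}
Let $x_{k_j+1}\to x^*$. Then $x_{k_j}\to x^*$ and $y_{k_j}\to x^*$. Comparing $x_{k_j+1}$ with $x^*$ in~\eqref{xstep} gives $\limsup_jf(x_{k_j+1})\le f(x^*)$. Since $f$ is lsc, $F(x_{k_j+1})\to F(x^*)$, and~\eqref{relerr} implies $0\in\partial F(x^*)$.

(ii) The numbers $e_k=H_k-F(x^*)$, $k\ge k_0$, decrease to $0$. If one of them vanishes, then $(x_k)$ is eventually constant, so assume that all are positive. With $U,\nu,\varphi$ from Definition~\ref{def:KL}, set $\chi(e)=2c_1\varphi(e/2)+2\sqrt{2\bar pe}$. We claim that
\begin{equation}\label{chi}
\chi'_-(e_{k+1})\,s_k\ge1\qquad\text{whenever }k\ge k_0,\ x_{k+1}\in U\text{ and }e_{k+1}<\nu.
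\end{equation}
Indeed, if $r_{k+1}\ge e_{k+1}/2$, then $s_k\sqrt{2\bar p/e_{k+1}}\ge1$. Otherwise $e_{k+1}/2<F(x_{k+1})-F(x^*)<\nu$, and the KL inequality together with~\eqref{relerr} gives $c_1\varphi'_-(e_{k+1}/2)s_k\ge1$.

For such $k$, concavity yields $\chi(e_{k+1})-\chi(e_{k+2})\ge c_0s_{k+1}^2/s_k\ge c_0(2s_{k+1}-s_k)$. Hence, if $i\ge k_0$, $e_{i+1}<\nu$ and $x_{i+1},\ldots,x_{j+1}\in U$, then
\begin{equation}\label{length}
\sum_{k=i}^j\norm{d_{k+1}}\le\sum_{k=i}^js_{k+1}\le s_i+\chi(e_{i+1})/c_0.
\end{equation}
Choose such an $i$ for which $U$ contains the closed ball around $x^*$ of radius $\norm{x_{i+1}-x^*}+s_i+\chi(e_{i+1})/c_0$. By induction, $x_{j+1}\in U$ and~\eqref{length} holds for all $j\ge i$, which proves (ii).

(iii) Put $\vartheta=\max\{\theta,1/2\}$. By~\eqref{chi}, $e_k-e_{k+1}\ge c_2e_{k+1}^{2\vartheta}$ for some $c_2>0$ and all large $k$. A sequence that decreases to $0$ and obeys this inequality decays geometrically if $\vartheta=1/2$, and is $O(k^{-1/(2\vartheta-1)})$ if $\vartheta>1/2$; see~\cite[Lemma 10]{BN}. Finally,~\eqref{length} and $s_i\le\sqrt{e_i/c_0}$ give $\norm{x_{i+1}-x^*}=O(e_i^{1-\vartheta})$.
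\end{proof}

\begin{remark}
The hypotheses of the main theorem of~\cite{WW} imply those of Theorem~\ref{thm:abstract}(ii). Their parameter condition yields Assumption~\ref{descent} with $r_k=p_{k-1}\norm{d_{k-1}}^2$ for a prescribed sequence $(p_k)$. Their KL assumption on $(x,y)\mapsto F(x)+\bar p\norm{x-y}^2$ gives that of $F$ upon setting $y=x$.
\end{remark}

\section{Convergence below the threshold}\label{sec:below}
Let $\psi=h-\sigma\norm\cdot^2/2$. This function is convex with $\ell$-Lipschitz gradient by Fact~\ref{fact:smooth}, and it is affine when $\ell=0$. The following estimate keeps the gradient differences $u_k$ as separate variables, and compares gradients of $\psi$ only at the points $y_k$.

\begin{lemma}\label{lem:step}
Let $\tau\ge1$, $k\ge1$ and $t_k=\lambda_kL$. Then
\begin{align*}
&2\lambda_k\big(F(x_{k+1})-F(x_k)\big)+2D_\psi(x_{k+1},y_{k+1})-2D_\psi(x_k,y_k)\\
&\quad\le-\sigma\norm{d_k}^2+2\alpha_k\ip{d_k}{d_{k-1}}+\ip{d_k}{u_k-2\sigma u_{k-1}}+\frac{t_k^2\norm{d_k}^2-\norm{u_k}^2}{2t_k}\\
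&\qquad+\frac\ell\tau\norm{\eta d_k-(1+\eta)u_k+\eta u_{k-1}}^2.
\end{align*}
\end{lemma}
\begin{proof}
Compare $x_{k+1}$ with $x_k$ in~\eqref{xstep}. Since $x_k-y_k=u_{k-1}$, we obtain
\begin{align}
\lambda_k\big(f(x_{k+1})-f(x_k)+\ip{\nabla g(x_k)}{d_k}\big)&\le\alpha_k\ip{d_k}{d_{k-1}}-\tfrac\sigma2\norm{d_k}^2-\sigma\ip{d_k}{u_{k-1}}\nonumber\\
&\quad+D_\psi(x_k,y_k)-D_\psi(x_{k+1},y_k).\label{fineq}
\end{align}
Fact~\ref{fact:smooth} applies to the convex function $L\norm\cdot^2/2-g$ with constant $2L$. Its lower bound for the Bregman distance rearranges to
\begin{equation}\label{gineq}
\lambda_kD_g(x_{k+1},x_k)\le\tfrac12\ip{d_k}{u_k}+\frac{t_k^2\norm{d_k}^2-\norm{u_k}^2}{4t_k}.
\end{equation}
If $\ell=0$, adding these inequalities finishes the proof. Otherwise let $v=\nabla\psi(y_{k+1})-\nabla\psi(y_k)$. The three-point identity and Fact~\ref{fact:smooth} give
\begin{align*}
D_\psi(x_{k+1},y_{k+1})-D_\psi(x_{k+1},y_k)&=-D_\psi(y_{k+1},y_k)-\ip v{u_k}\\
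&\le-\frac{\norm v^2}{2\ell}-\ip v{u_k}+\eta\Big(\ip v{y_{k+1}-y_k}-\frac{\norm v^2}\ell\Big)\\
&\le\frac{\ell}{2\tau}\norm{\eta(y_{k+1}-y_k)-u_k}^2,
\end{align*}
where the last step maximizes over $v$. Insert $y_{k+1}-y_k=d_k-u_k+u_{k-1}$ and add~\eqref{fineq} and~\eqref{gineq}.
\end{proof}

The next lemma explains why two scalar conditions suffice.

\begin{lemma}\label{lem:form}
Let $q(w,w')=w^TAw+2w^TCw'+w'^TBw'$, where $A,B,C$ are real $2\times2$ matrices, $A$ and $B$ are symmetric, $B\succeq0$ and $\det C\le0$. Suppose that $q(w,w)<0$ and $q(w,-w)<0$ for all $w\ne0$. Then there are $\varepsilon>0$ and a nonnegative quadratic form $E$ such that
\[
(\forall w,w'\in\R^2)\qquad q(w,w')\le E(w')-E(w)-\varepsilon\big(\norm w^2+\norm{w'}^2\big).
\]
\end{lemma}
\begin{proof}
For $|z|=1$, consider the Hermitian matrix $\Pi(z)=-(A+B+zC+z^{-1}C^T)$. By hypothesis, $\Pi(\pm1)\succ0$. With $s=\re z$, the trace of $\Pi(z)$ is affine in $s$, while
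\[
\det\Pi(z)=\det\big(A+B+s(C+C^T)\big)-(1-s^2)(C_{12}-C_{21})^2
\]
is concave in $s$, the coefficient of $s^2$ being $4\det C$. Both are positive at $s=\pm1$, hence on $[-1,1]$. Thus $\Pi(z)\succeq2\varepsilon I$ on the unit circle for some $\varepsilon>0$. Applying Fact~\ref{fact:FR} to $\Pi-2\varepsilon I$ and comparing coefficients, we get
\[
\Gamma_0^*\Gamma_0+\Gamma_1^*\Gamma_1=-A-B-2\varepsilon I,\qquad\Gamma_0^*\Gamma_1=-C.
\]
Now $\norm{\Gamma_0w+\Gamma_1w'}^2\ge0$ is the desired inequality for $E(w)=w^TBw+\norm{\Gamma_1w}^2+\varepsilon\norm w^2$.
\end{proof}

\begin{theorem}[global convergence below the threshold]\label{thm:below}
Let $(x_k)_{k\in\N^*}$ be a BiFRB sequence with $\lambda_k\to\lambda$ and $\alpha_-\le\liminf_k\alpha_k\le\limsup_k\alpha_k\le\alpha_+$, where $\alpha_-\ge0$ or $\ell=0$. If
\[
\lambda L<\Lambda(\alpha_-,\alpha_+),
\]
then Assumption~\ref{descent} and all conclusions of Theorem~\ref{thm:abstract} hold. In particular, if $F$ has the generalized concave KL property at a cluster point $x^*$, then $(x_k)$ has finite length, $x_k\to x^*$ and $0\in\partial F(x^*)$.
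\end{theorem}
\begin{proof}
Put $t=\lambda L$, take $(M,\tau)$ from Lemma~\ref{lem:Lambda}(i), and write $\alpha_\pm=\hat\alpha\pm\gamma$. For $w=(d,u)$ and $w'=(d',u')$ in $\R^2$, define
\begin{align*}
q(w,w')&=-\sigma d^2+2\hat\alpha dd'+\gamma(d^2+d'^2)+d(u-2\sigma u')+M(t^2d^2-u^2)\\
&\quad+\frac\ell\tau\big(\eta d-(1+\eta)u+\eta u'\big)^2.
\end{align*}
In the notation of Lemma~\ref{lem:form},
\[
B=\begin{pmatrix}\gamma&0\\0&\ell\eta^2/\tau\end{pmatrix}\succeq0,\qquad
C=\begin{pmatrix}\hat\alpha&\ell\eta^2/\tau-\sigma\\0&-\ell\eta(1+\eta)/\tau\end{pmatrix},\qquad\det C\le0.
\]
For $w=(1,c)$, the values $q(w,w)$ and $q(w,-w)$ are the expressions in braces in~\eqref{plus} and~\eqref{minus}, so they are negative. For $w=(0,1)$, they are $\ell/\tau-M<0$ and $\ell\tau-M<0$. Lemma~\ref{lem:form} therefore provides $E$ and $\varepsilon$. Summing over coordinates extends $q$, $E$ and the inequality of that lemma to $w,w'\in\Rn\times\Rn$.

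Let $w_k=(d_k,u_k)$. We have $|\alpha_k-\hat\alpha|\le\gamma+o(1)$, $\norm{u_k}\le t_k\norm{d_k}$, $t_k\to t$ and $1/(2t_k)\le M+o(1)$. So the right-hand side in Lemma~\ref{lem:step} is at most $q(w_k,w_{k-1})+o(1)s_k^2$. The numbers
\[
r_k=\frac1{2\lambda}\big(2D_\psi(x_k,y_k)+E(w_{k-1})\big)
\]
satisfy $0\le r_k\le\bar p\norm{d_{k-1}}^2$ for a constant $\bar p$, and we have shown that
\[
2\lambda_k\big(F(x_{k+1})-F(x_k)\big)+2\lambda(r_{k+1}-r_k)\le-\big(\varepsilon-o(1)\big)s_k^2.
\]
Because $|r_{k+1}-r_k|\le\bar ps_k^2$, replacing $2\lambda$ by $2\lambda_k$ on the left costs only $o(1)s_k^2$. Assumption~\ref{descent} follows.
\end{proof}

\section{Periodic orbits above the threshold}\label{sec:above}
In this section $\sigma\ge1$, $\ell\ge0$ and $\alpha\in[0,1]$.

\subsection{The worst combination of drift and oscillation}
Fix $t$ with $\Lambda(\alpha)<t<1$. To real numbers $c_\pm$ and $b_\pm$, which will play the role of curvatures of $g$ and $\psi$, we associate
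\begin{gather*}
\begin{aligned}
X_1&=t^2-c_+^2,&X_2&=b_+(1-b_+),&X_3&=\sigma+\ell b_+-c_+,\\
Z_1&=t^2-c_-^2,&Z_2&=b_-(1-2c_--b_-),&Z_3&=(2\sigma+1)c_--\sigma-2\alpha-\ell b_-,
\end{aligned}\\
Y_0=2\big[(\sigma+\ell b_+)(1+c_+)-c_+-\alpha\big].
\end{gather*}
Let $\mathcal I=\{1,2\}$ if $\ell>0$, and $\mathcal I=\{1\}$ if $\ell=0$.

\begin{lemma}\label{lem:dual}
The numbers $c_\pm,b_\pm$ can be chosen so that one of the following holds:

(a) $Z_j=0$ for $j\in\mathcal I$, and $Z_3>0$.

(b) $-1<c_+<0<b_+$, and there is $a\ge0$ such that
\[
aZ_j\le0<X_j+aZ_j\quad(j\in\mathcal I),\qquad aZ_3\ge0,\qquad Y_0<X_3+aZ_3+W,
\]
where $W=(X_1+aZ_1)/(2t)+\ell(X_2+aZ_2)$.
\end{lemma}
\begin{proof}
In (b), it is enough to obtain $X_2>0$ and $X_j+aZ_j\ge0$ in place of $X_j+aZ_j>0$. Indeed, multiplying $c_+$ and $a$ by $1-\varepsilon$ then makes these inequalities strict, and preserves the others for small $\varepsilon>0$.

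\emph{Step 1: pure drift.} The choice $a=0$, $c_+=-t$, $b_+=t$ gives $X_1=0$, $X_2>0$ and $X_3+W-Y_0=2\alpha-\sigma+(2\sigma-1)t+\ell t^2$. If this number is positive, we are done. We may therefore assume that
\begin{equation}\label{nodrift}
2\alpha+(2\sigma-1)t\le\sigma.
\end{equation}

\emph{Step 2: a convex problem.} Consider the lsc convex functions of $(M,\tau)$ given by
\[
Q_+=\sup_{c_+,b_+}\{X_3-Y_0+MX_1+\ell\tau X_2\},\qquad Q_-=\sup_{c_-,b_-}\{Z_3+MZ_1+\ell\tau Z_2\},
\]
on the set where $M\ge1/(2t)$ and $\tau\ge1$. If $\ell=0$, fix $\tau=1$. The suprema over $b_\pm$ are attained at
\begin{equation}\label{bopt}
b_+=(\eta-c_+)/\tau,\qquad b_-=\eta/\tau-c_-,
\end{equation}
and equal the expressions in braces in~\eqref{plus} and~\eqref{minus} with $\alpha_\pm=\alpha$. Hence $Q_+=Mt^2-\Delta_+$ for $M>\ell/\tau$, and $Q_-=Mt^2-\Delta_-$ for $M>\ell\tau$, with maximizers
\begin{equation}\label{copt}
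c_+=-\frac{\sigma-\frac12+\ell\eta/\tau}{M-\ell/\tau}<0,\qquad c_-=\frac{\sigma+\frac12-\ell\eta}{M-\ell\tau}.
\end{equation}
From now on $b_\pm$ and $c_\pm$ take these values. In the regions just mentioned $Q_\pm$ are differentiable, with $\nabla Q_+=(X_1,\ell X_2)$ and $\nabla Q_-=(Z_1,\ell Z_2)$. Since $t<1$, formula~\eqref{bopt} shows that
\begin{equation}\label{imply}
X_1\ge0\quad\Longrightarrow\quad-1<c_+<0<b_+<1\ \text{ and }\ X_2>0.
\end{equation}

Testing the supremum $Q_+$ at the pair $(0,1/2)$ gives $Q_+\ge Mt^2+\ell\tau/4+\text{const}$. So $\max\{Q_+,Q_-\}$ attains a finite minimum $J$ at some $(M,\tau)$. We claim that $M>\ell\tau$. If not, finiteness of $Q_-$ forces $M=\ell\tau$ and $\ell\eta=\sigma+1/2$. Then $\ell>0$, $\tau>1$ and
\[
Q_-=Mt^2-\sigma-2\alpha+\ell\eta^2/\tau<Q_+.
\]
At $(M+\varepsilon,\tau)$ and $(M,\tau-\varepsilon)$, the last fraction in $\Delta_-$ equals $0$ and $\ell\varepsilon/4$, respectively. Thus $Q_-<Q_+$ persists at both points for small $\varepsilon>0$, and minimality gives $X_1\ge0$ and $X_2\le0$. This contradicts~\eqref{imply} and proves the claim. Consequently $J=Mt^2-\Delta$, and $J>0$ by Lemma~\ref{lem:Lambda}(ii).

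\emph{Step 3: optimality conditions.} There are $a_\pm\ge0$ with $a_++a_-=1$ and $a_\pm(Q_\pm-J)=0$ such that the sums $\Sigma_j=a_+X_j+a_-Z_j$ satisfy
\[
\Sigma_j\ge0\quad(j\in\mathcal I),\qquad\big(M-\tfrac1{2t}\big)\Sigma_1=0,\qquad(\tau-1)\Sigma_2=0.
\]
It follows that
\begin{equation}\label{Jvalue}
0<J=a_+Q_++a_-Q_-=a_+(X_3-Y_0)+a_-Z_3+\Sigma_1/(2t)+\ell\Sigma_2.
\end{equation}
If $a_-=0$, then~\eqref{imply} and~\eqref{Jvalue} give (b) with $a=0$. Suppose that $a_->0$. Then
\begin{equation}\label{Qdiff}
0\le Q_--Q_+=(M-\ell\tau)c_-^2-(M-\ell/\tau)c_+^2-4\alpha.
\end{equation}
Hence $|c_-|\ge|c_+|$, that is, $Z_1\le X_1$. As $\Sigma_1\ge0$, we get $X_1\ge0$, and~\eqref{imply} applies.

\emph{Step 4: the signs of $Z_j$.} If $M>1/(2t)$, then $\Sigma_1=0$ and so $Z_1\le0$. If $M=1/(2t)$, then $|c_-|\ge|c_+|\ge(2\sigma-1)t\ge t$ by~\eqref{copt}, and again $Z_1\le0$.

Next let $\ell>0$. If $\tau>1$, then $\Sigma_2=0$ and so $Z_2\le0$. If $\tau=1$, then $c_->0$ and $Z_2=-c_-(1-c_-)$, so $Z_2\le0$ will follow from $c_-\le1$. When $a_+=0$, this holds because $Z_1=\Sigma_1\ge0$. When $a_+>0$, equality holds in~\eqref{Qdiff}, which by~\eqref{copt} means that $1/(M-\ell)=2\alpha/\sigma$. Thus $t\ge|c_+|=(2\sigma-1)\alpha/\sigma\ge\alpha$, and~\eqref{nodrift} yields $c_-=(2\sigma+1)\alpha/\sigma\le1$.

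Finally, $Z_3=J-MZ_1-\ell\tau Z_2>0$. If $a_+=0$, then $0\ge Z_j=\Sigma_j\ge0$ for $j\in\mathcal I$, which is (a). Otherwise~\eqref{Jvalue} gives (b) with $a=a_-/a_+$.
\end{proof}

\subsection{Realization on an antiprism}
The next lemma reduces the inequalities between all pairs of points of an orbit to a single one.

\begin{lemma}\label{lem:trig}
Let $N\ge6$ be even and $\omega=2\pi/N$. Put $S_m=(1-\cos m\omega)/(1-\cos\omega)$, $T_m=\sin m\omega/\sin\omega$ and $\epsilon_m=(1-(-1)^m)/2$. If $|Y|<X+\min\{X,Z\}$, then
\[
XS_m+YT_m+Z\epsilon_m>0\qquad(1\le m\le N-1).
\]
\end{lemma}
\begin{proof}
For $m\in\{1,N-1\}$ the expression is $X\pm Y+Z>0$. For the remaining $m$ we have $S_m\ge1$ and
\[
\frac{|T_m|}{S_m}=\frac{|\cot(m\omega/2)|}{\cot(\omega/2)}\le\frac{\cot\omega}{\cot(\omega/2)}\le\frac12.
\]
So the expression is at least $S_m\big(X+\min\{0,Z\}-|Y|/2\big)>0$.
\end{proof}

\begin{proposition}\label{prop:cycle}
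Let $\lambda L>\Lambda(\alpha)$. There exist semialgebraic $g,h:\R^3\to\R$ satisfying Assumption~\ref{standing}(ii)--(iii) and a nonconstant periodic sequence $(x_k)_{k\in\mathbb Z}$, with set of values $\Omega$, such that $h$ is constant on $\Omega$ and
\begin{equation}\label{select}
(\forall k\in\mathbb Z)\ (\forall x\in\Omega\setminus\{x_{k+1}\})\qquad\ip{P_{k+1}}{x_{k+1}-x}>0.
\end{equation}
Here $P_{k+1}=\nabla h(y_k)-\lambda\nabla g(x_k)+\alpha(x_k-x_{k-1})$, and $y_k$ is given by~\eqref{ystep} with stepsize $\lambda$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:Lambda}(iii), we can fix $t$ with $\Lambda(\alpha)<t<\min\{\lambda L,1\}$. Take $c_\pm,b_\pm$ from Lemma~\ref{lem:dual}.

\emph{Step 1: the sequences.} Identify $\R^3$ with $\mathbb C\times\R$. Let $N,\omega$ be as in Lemma~\ref{lem:trig} and $\zeta=e^{\ii\omega}$. For $p\in\mathbb C$ and $p'\in\R$, let $[p,p']$ denote the sequence
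\[
k\mapsto\big(\rho\,p\,\zeta^k,\ \rho'p'(-1)^k\big),
\]
where $(\rho,\rho')=(0,1/2)$ in case (a), and $(\rho,\rho')=(1/|1-\zeta|,\sqrt a/2)$ in case (b). With real numbers $\kappa_1,\kappa_2$ to be chosen, put
\begin{gather*}
x=[1,1],\qquad G=[c_++\ii\omega\kappa_1,\,c_-],\qquad V=[b_++\ii\omega\kappa_2,\,b_-],\\
y_k=x_k-G_k+G_{k-1},\qquad P_{k+1}=\sigma y_k+\ell V_k-G_k+\alpha(x_k-x_{k-1}).
\end{gather*}
The sequences $y$ and $P$ are again of the form $[p,p']$. Consider the three pairs
\[
(\mathbf p^1,\mathbf q^1)=(tx-G,\,tx+G),\qquad(\mathbf p^2,\mathbf q^2)=(y-V,\,V),\qquad(\mathbf p^3,\mathbf q^3)=(x,\,P).
\]
We shall arrange that~\eqref{select} holds and that
\begin{equation}\label{normal}
\ip{\mathbf q^j_k}{\mathbf p^j_k-\mathbf p^j_{k+m}}\ge0\qquad(j\in\mathcal I,\ k,m\in\mathbb Z).
\end{equation}

\emph{Step 2: choice of $\kappa_1$, $\kappa_2$ and $N$.} Write $\mathbf p^j=[p_j,p_j']$ and $\mathbf q^j=[q_j,q_j']$. The real coefficient of $y$ is $1-2c_-$ and that of $P$ is $Z_3$, so $p_j'q_j'=Z_j$ for $j=1,2,3$. In case (a) we get $2\ip{\mathbf q^j_k}{\mathbf p^j_k-\mathbf p^j_{k+m}}=Z_j\epsilon_m$, and there is nothing more to prove. In case (b),
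\begin{equation}\label{pairing}
2\ip{\mathbf q^j_k}{\mathbf p^j_k-\mathbf p^j_{k+m}}=\re(\bar q_jp_j)\,S_m+\cot(\omega/2)\im(\bar q_jp_j)\,T_m+aZ_j\epsilon_m.
\end{equation}
For fixed $\kappa_1,\kappa_2$, and up to errors $O(\omega^2)$, the complex coefficients are
\begin{align*}
p_1&=t-c_+-\ii\omega\kappa_1,&q_1&=t+c_++\ii\omega\kappa_1,\\
p_2&=1-b_+-\ii\omega(c_++\kappa_2),&q_2&=b_++\ii\omega\kappa_2,\\
p_3&=1,&q_3&=X_3-\ii\omega(X_3+\sigma c_+-\alpha+\kappa_1-\ell\kappa_2).
\end{align*}
As $N\to\infty$, the coefficients of $S_m$ and $T_m$ in~\eqref{pairing} therefore tend to $X_j$ and $Y_j$, where
\[
Y_1=-4t\kappa_1,\qquad Y_2=-2(b_+c_++\kappa_2),\qquad Y_3=Y_0-\frac{Y_1}{2t}+\ell Y_2.
\]
Let $\kappa_1,\kappa_2$ vary subject to $|Y_j|<X_j+aZ_j$ for $j\in\mathcal I$. Then $Y_3$ takes every value in $(Y_0-W,Y_0+W)$. The inequalities $\sigma\ge1$, $0\le\alpha\le1$ and $-1<c_+<0<b_+$ give $X_3>0$ and $0\le Y_0\le2X_3$. Together with (b) and $W>0$, this shows that $X_3+\min\{X_3,aZ_3\}$ is positive and exceeds $|Y_0|-W$. Hence we can fix $\kappa_1,\kappa_2$ such that
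\[
|Y_j|<X_j+\min\{X_j,aZ_j\}\qquad\text{for all }j\in\mathcal I\cup\{3\};
\]
for $j\in\mathcal I$ we used $aZ_j\le0<X_j$. These inequalities are strict, so they hold for the actual coefficients in~\eqref{pairing} once $N$ is large. Lemma~\ref{lem:trig} now gives~\eqref{normal} and~\eqref{select}.

\emph{Step 3: the functions.} Define the polytopes $K_1=\conv\{\mathbf p^1_k/(2t):k\in\mathbb Z\}$ and $K_2=\conv\{\mathbf p^2_k:k\in\mathbb Z\}$, and the semialgebraic functions
\[
g=\frac t\lambda\Big(\dist^2(\cdot,K_1)-\frac12\norm\cdot^2\Big),\qquad h=\frac\sigma2\norm\cdot^2+\frac\ell2\dist^2(\cdot,K_2).
\]
They satisfy Assumption~\ref{standing}(ii)--(iii) by Fact~\ref{fact:proj}. Since $x_k=(\mathbf p_k^1+\mathbf q^1_k)/(2t)$, the same fact and~\eqref{normal} give $\proj_{K_1}(x_k)=\mathbf p^1_k/(2t)$, whence $\lambda\nabla g(x_k)=G_k$. If $\ell>0$, then likewise $\proj_{K_2}(y_k)=y_k-V_k$. So $\nabla h(y_k)=\sigma y_k+\ell V_k$ in all cases, and $y_k,P_{k+1}$ agree with the vectors in the statement. Lastly, the orthogonal map $(\xi,s)\mapsto(\zeta\xi,-s)$ preserves $K_2$ and sends $x_k$ to $x_{k+1}$, so $h$ is constant on $\Omega$.
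\end{proof}

For $\alpha_k\equiv\alpha$ and $f=\delta_\Omega$, the sequence just constructed is already a BiFRB sequence. One more coordinate accommodates any prescribed convergent inertial sequence.

\begin{theorem}[cycling above the threshold]\label{thm:above}
Let $\sigma\ge1$ and $\ell\ge0$, let $(\alpha_k)_{k\in\N}\subseteq[0,1)$ converge to $\alpha$, and let $\lambda_k\equiv\lambda$ with
\[
\lambda L>\Lambda(\alpha).
\]
Then there are semialgebraic $f,g,h$ on $\R^4$ satisfying Assumption~\ref{standing}, with $f$ the indicator function of a finite set, and initial points for which the BiFRB sequence is uniquely determined, eventually periodic and not convergent.
\end{theorem}
\begin{proof}
Take $g,h,(x_k),\Omega$ from Proposition~\ref{prop:cycle}, and put $\tilde P_{k+1}=P_{k+1}+(\alpha_k-\alpha)(x_k-x_{k-1})$. By periodicity, there is $k_1\ge1$ such that~\eqref{select} holds with $\tilde P_{k+1}$ for all $k\ge k_1-1$. Let $\beta=\frac12\max_{k<k_1}\alpha_k<\frac12$. For $R>0$, define $z_k=R\max\{k_1-k,0\}$ and
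\[
\hat\Omega=\{(x_k,z_k):k\in\N\},\qquad\hat g(x,z)=g(x)+\frac{R(\sigma-\beta)}\lambda z,\qquad\hat h(x,z)=h(x)+\frac\sigma2z^2.
\]
We run BiFRB on $(\delta_{\hat\Omega},\hat g,\hat h)$ from $(x_{-1},z_{-1})$ and $(x_0,z_0)$. Suppose that the last two iterates are $(x_{k-1},z_{k-1})$ and $(x_k,z_k)$. Up to a constant, the objective in~\eqref{xstep} equals $\Theta_k(z)-\ip{\tilde P_{k+1}}x$ on $\hat\Omega$, where
\[
\Theta_k(z)=\frac\sigma2(z-z_k)^2+\big(R(\sigma-\beta)-\alpha_k(z_k-z_{k-1})\big)z.
\]
Let $z\ne z_{k+1}$ be a nonnegative integer multiple of $R$. If $k<k_1$, then $|\alpha_k-\beta|\le\beta$ and
\[
\Theta_k(z)-\Theta_k(z_{k+1})=\frac\sigma2(z-z_{k+1})^2+R(\alpha_k-\beta)(z-z_{k+1})\ge\big(\tfrac12-\beta\big)R^2.
\]
If $k\ge k_1$, then $z_k=z_{k+1}=0$ and $\Theta_k(z)-\Theta_k(0)\ge R^2/2$. On the other hand, $\ip{\tilde P_{k+1}}x$ is bounded on $\Omega$ independently of $k$ and $R$. Thus, for large $R$, every minimizer has last coordinate $z_{k+1}$. If $k<k_1-1$, only one point of $\hat\Omega$ has this coordinate. If $k\ge k_1-1$, the choice of $k_1$ singles out $x_{k+1}$. By induction, the iterates are $(x_k,z_k)$.
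\end{proof}

\section{Threshold formulae}\label{sec:formulae}
\subsection{Non-Euclidean case}
Every $t\in(0,\Lambda(\alpha))$ satisfies
\begin{equation}\label{necessary}
2\alpha+(2\sigma-1)t+\ell t^2<\sigma\qquad\text{and}\qquad(2\sigma+1)t<\sigma+2\alpha.
\end{equation}
To see this, use Lemma~\ref{lem:Lambda}(i), take $c=-t$ in~\eqref{plus} and $c=t$ in~\eqref{minus}, and note that $(\eta+t)^2\ge\tau t^2$ because $t\le1$.

\begin{corollary}[stepsize independent of inertial parameters]\label{cor:free}
If $\sigma>2$, then
\[
\Lambda(0,1)=\Lambda(1)=t_*:=\frac{2(\sigma-2)}{2\sigma-1+\sqrt{(2\sigma-1)^2+4\ell(\sigma-2)}}.
\]
If $1\le\sigma\le2$, then $\Lambda(1)=0$.
\end{corollary}
\begin{proof}
The last claim follows from~\eqref{necessary}. For $\sigma>2$, the number $t_*$ is the positive root of $\ell t^2+(2\sigma-1)t=\sigma-2$, so $t_*<1/2$ and $\Lambda(0,1)\le\Lambda(1)\le t_*$. Conversely, let $(\alpha_-,\alpha_+)=(0,1)$, $\tau=1$ and $M=\ell+(\sigma-\frac12)/t_*$. Then
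\[
\Delta_+=\sigma-2-(\sigma-\tfrac12)t_*=Mt_*^2,\qquad\Delta_--\Delta_+=2-\frac{2\sigma t_*}{\sigma-1/2}\ge0,
\]
and Lemma~\ref{lem:Lambda}(ii) gives $t_*\le\Lambda(0,1)$.
\end{proof}

\begin{remark}
For $\sigma>2$, the condition $\lambda L<t_*$ therefore works for all inertial sequences in $[0,1)$, and it is weaker than~\eqref{old1}. By Theorem~\ref{thm:above}, the bound cannot be raised even for the single sequence of Nesterov considered in~\cite{WW}, which tends to $1$. The requirement $\sigma>2$ made there is also unavoidable: if $1\le\sigma\le2$, no fixed stepsize guarantees convergence with that sequence.
\end{remark}

\begin{example}
Let $\sigma=\ell=1$, as for the kernel $h(x)=\sqrt{1+\norm x^2}+\norm x^2/2$ of~\cite{WW}, and let $\alpha=0$. The pair $(M,\tau)=(9/2,3)$ gives $\Delta_+=\Delta_-=1/2$. Together with~\eqref{necessary}, this shows that $\Lambda(0)=1/3$, the same value as for the Euclidean kernel. Restricting to $\tau=1$ would give only $(\sqrt{13}-3)/2$, so the multiplier $\tau$ is needed.
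\end{example}

\subsection{Euclidean case}
Now let $h=\norm\cdot^2/2$, so that $\sigma=1$ and $\ell=0$.

\begin{corollary}\label{cor:euclid}
$\Lambda(\alpha)$ is given by~\eqref{euclid} for $|\alpha|<1/2$, and vanishes for $\alpha\ge1/2$.
\end{corollary}
\begin{proof}
With $\mu=1/M$, we have
\begin{equation}\label{parabolas}
\Delta/M=\min\big\{(1-2\alpha_+)\mu-\tfrac14\mu^2,\ (1+2\alpha_-)\mu-\tfrac94\mu^2\big\},
\end{equation}
and the first term is the minimum exactly when $\mu\le\alpha_-+\alpha_+$. Let $\alpha_\pm=\alpha$. If $\alpha\ge1/2$, then $\Delta<0$. In the three cases of~\eqref{euclid}, the maximum of~\eqref{parabolas} is attained at $\mu=2(1+2\alpha)/9$, $\mu=2\alpha$ and $\mu=2(1-2\alpha)$, respectively. It equals $t^2$, where $t$ is the value stated in~\eqref{euclid}. Hence $\Lambda(\alpha)\le t$. In each case $\mu\le2t$, so Lemma~\ref{lem:Lambda}(ii) gives equality.
\end{proof}

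\begin{remark}[oscillating inertial parameters]
For arbitrary $\alpha_k\in[0,\alpha]$, the same computation shows that $\Lambda(0,\alpha)$ equals $1/3$ on $[0,2/9]$, $\sqrt{\alpha-9\alpha^2/4}$ on $[2/9,2/5]$, and $1-2\alpha$ on $[2/5,1/2)$. This improves~\eqref{old2} for all $\alpha\in(0,1/2)$. The first and last values are sharp, as they equal $\Lambda(0)$ and $\Lambda(\alpha)$. We do not claim that the middle one is.
\end{remark}

The last result uses the observation in~\cite[Remark 3.3]{WTOW} that moving a multiple of the kernel from $g$ to $f$ amounts to a change of parameters.

\begin{corollary}[convex smooth term]\label{cor:convex}
Let $\lambda_k\equiv\lambda$ and $\alpha_k\equiv\alpha\in[0,1/2)$, and define
\[
\Lambda_{\rm cvx}(\alpha)=\begin{cases}(1+2\alpha)/3,&\alpha\le2/5,\\ \big(4\alpha-1+\sqrt{1-4\alpha^2}\big)/2,&\alpha\ge2/5.\end{cases}
\]

(i) If $g$ is convex and $\lambda L<\Lambda_{\rm cvx}(\alpha)$, then all conclusions of Theorem~\ref{thm:abstract} hold.

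(ii) If $\lambda L>\Lambda_{\rm cvx}(\alpha)$, then BiFRB has a bounded nonconvergent sequence on a semialgebraic problem with convex $g$.
\end{corollary}
\begin{proof}
In (ii) we may decrease $L$, so assume throughout that $t=\lambda L<2$. Put $\tilde g=g-L\norm\cdot^2/4$ and $\tilde f=f+L\norm\cdot^2/4$. By Fact~\ref{fact:smooth}, $g$ is convex with $L$-Lipschitz gradient if and only if $\nabla\tilde g$ is $(L/2)$-Lipschitz. Dividing the objective in~\eqref{xstep} by $1-t/2$ shows that BiFRB for $(f,g,\lambda,\alpha)$ has the same sequences $(x_k)$ as BiFRB for $(\tilde f,\tilde g,\tilde\lambda,\tilde\alpha)$, where
\[
\tilde\lambda=\frac{2\lambda}{2-t},\qquad\tilde t:=\frac{\tilde\lambda L}2=\frac t{2-t},\qquad\tilde\alpha=\frac{2\alpha-t}{2-t}=\alpha-(1-\alpha)\tilde t.
\]
The function~\eqref{euclid} is concave, since its linear pieces are tangent to the middle one. So $\Lambda(\tilde\alpha)-\tilde t$ is concave in $\tilde t$ as long as $\tilde\alpha>-1/2$, and it is positive at $\tilde t=0$. It vanishes at $t=\Lambda_{\rm cvx}(\alpha)$. Indeed, for $\alpha\le2/5$ substitution gives $-1/2<\tilde\alpha\le1/7$ and $3\tilde t=1+2\tilde\alpha$. For $\alpha\ge2/5$ it gives $1/7\le\tilde\alpha\le1/3$ and $t^2+(1-4\alpha)t+5\alpha^2-2\alpha=0$, which is the equation $\tilde t^2=2\tilde\alpha-5\tilde\alpha^2$.

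Thus $\tilde t<\Lambda(\tilde\alpha)$ for $t<\Lambda_{\rm cvx}(\alpha)$, and (i) follows from Theorem~\ref{thm:below}. For $t$ slightly above $\Lambda_{\rm cvx}(\alpha)$ we have $\tilde t>\Lambda(\tilde\alpha)$. If $\tilde\alpha\ge0$, then (ii) follows from Theorem~\ref{thm:above}. If $\tilde\alpha<0$, use the familiar two-point example $\tilde f=\delta_{\{-1,1\}}$, $\tilde g(x)=Lx^2/4$. When $x_{k-1}=-x_k$, the next iterate is the sign of $(1+2\tilde\alpha-3\tilde t)x_k$, so $x_k=(-1)^k$ is a BiFRB sequence.
\end{proof}

\begin{remark}[comparison to known results]
Corollary~\ref{cor:convex} shows that the Euclidean bound of~\cite[Corollary 3.10]{WTOW} is sharp for $0\le\alpha\le1/4$, and improves it for $1/4<\alpha<1/2$. The largest value is $\Lambda_{\rm cvx}(1/\sqrt5)=(\sqrt5-1)/2$. The Euclidean experiments in~\cite{WW} have convex $g$, $L=1$ and $\alpha=0.49$. For these data, the stepsize bounds from~\cite{WW}, from~\cite{WTOW} and from Corollary~\ref{cor:convex} are about $0.0067$, $0.02$ and $0.579$, respectively.
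\end{remark}

\section{Conclusions}\label{sec:end}
For $\sigma\ge1$ and inertial parameters in $[0,1)$ converging to $\alpha$, the number $\Lambda(\alpha)/L$ separates the fixed stepsizes for which BiFRB converges under the KL property from those for which it can cycle. The following questions are not settled here.
\begin{itemize}
\item[-] Our theorems do not cover the boundary case $\lambda L=\Lambda(\alpha)$.
\item[-] For $\sigma<1$, and for general oscillating inertial sequences, Theorem~\ref{thm:below} is only shown to be a sufficient condition.
\item[-] When $\ell>0$, sharpness refers to the class of all kernels with moduli $(\sigma,\sigma+\ell)$. A particular kernel in this class may allow larger stepsizes.
\end{itemize}

\end{document}
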